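\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}

\title{Sharp Deconfounder Optimality: An Ehrhard Inequality for Bayesian Networks with Gaussian Intermediate Nodes}
\author{Claude}
\date{Autonomous unpublished manuscript}

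\begin{document}
\maketitle

\begin{abstract}
This paper determines in what sense one intermediate node per label is the best design for a source--intermediate--destination Bayesian network with Gaussian node noise. The Deconfounder Optimality theorem of Attribution Projection Calculus proposes this design, but varies only one node, for one input and one label. We optimize jointly over the number of nodes, all their mean functions and the destination rule. For equally likely labels and a given average separation between classes, one node per label maximizes the expected probit of the marginal probability of the correct label. Under an average energy budget its node means are the unique optimum up to isometry, with a stability bound that does not depend on the number of labels. The probit is extremal: the design is optimal for a continuous nondecreasing score $U$, for all budgets and numbers of labels, if and only if $U\circ\Phi$ is concave. This covers the log-likelihood. It also identifies the scores for which the strong simplex conjecture, which is false for accuracy, becomes true. The results follow from a joint convexity of pairwise signal distances and attainable probits, which we prove by a maximum principle.
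\end{abstract}

\section{Introduction}

A classifier with a noisy internal representation must decide how to divide a limited signal among its labels. Amin \cite{amin} studies this question for Bayesian networks in which a source feeds conditionally independent intermediate nodes, and these feed a destination that outputs one of $m$ labels. The central claim of that work, Deconfounder Optimality, is that dedicating one node to each label maximizes the marginal probability of that label. The dedicated node is called the label's \emph{deconfounder}.

This paper proves a sharp form of the claim for nodes with additive Gaussian noise. Write $p(\bt)$ for the marginal probability of the correct label on input $\bt$, and $\varphi,\Phi$ for the standard normal density and distribution function. Suppose that the labels are equally likely, and that the mean representations of two inputs with different labels are at distance at most $\Delta$ \emph{on average}. We show that every such network satisfies
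\begin{equation}\label{eq:intro}
\E\,\Phi^{-1}\big(p(\bS)\big)\le \Phi^{-1}\big(P_m(\Delta)\big),
\qquad
P_m(\Delta)=\int_{\R}\varphi(x)\,\Phi\big(x+\Delta/\sqrt2\big)^{m-1}dx ,
\end{equation}
and that one node per label attains equality. The analysis answers four questions:
\begin{itemize}
\item how the attainable label probabilities depend on the distances between classes (Theorem~\ref{thm:convex});
\item which network is optimal (Theorem~\ref{thm:main});
\item how much any other geometry loses (Theorem~\ref{thm:arch});
\item for exactly which scores the one-node-per-label principle holds (Theorem~\ref{thm:scores}).
\end{itemize}

Section~\ref{sec:background} reviews earlier work, and Section~\ref{sec:model} sets up the design problem. Section~\ref{sec:main} contains the main theorems, and Section~\ref{sec:ext} extends them to other scores and to unequal label frequencies. Section~\ref{sec:compare} compares them with known results, and Section~\ref{sec:conclusion} concludes. The differential inequality on which they rest is proved in Appendix~A.

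\section{Background and Related Work}\label{sec:background}

\subsection{Deconfounders in Attribution Projection Calculus}

Theorem~1 of \cite{amin} maximizes $P(D_l=1\mid\bS=\bt)$ over the conditional law of the single node $X_l$. The formula displayed there is the law of total probability with the same maximum applied to both sides. It holds with any node in place of $X_l$, so it does not rank one design above another. A ranking needs noise and a budget, since otherwise many designs are perfect. We use the additive form $X_l=f_l(\bS)+\epsilon_l$ that appears in \cite{amin} and take the noise to be Gaussian. We keep the terminology of that paper but use none of its results.

\subsection{The Simplex Conjectures}

With one node per label, the class means form a regular simplex. This geometry is also observed in trained classifiers \cite{papyan}. The \emph{weak simplex conjecture} says that it maximizes accuracy in Gaussian noise when every signal separately obeys an energy bound. Mulgund \cite{mulgund} proved this in 2026, and the equality cases were found in \cite{mulgund,su}. Stronger comparisons for equal-norm configurations followed \cite{mulgund2,caps}.

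The \emph{strong simplex conjecture} bounds only the average energy. Steiner \cite{steiner} showed that it is false, and \cite{mulgund} notes that its argument does not extend to that budget. Our separation budget admits every design that the average energy budget admits.

\subsection{Gaussian Convexity and Maximum Principles}

Ehrhard's inequality \cite{ehrhard} states that $\Phi^{-1}$ of the Gaussian measure is concave under Minkowski combinations of convex sets. When the class means are held fixed or only dilated, the decision cells keep their facet normals, and Theorem~\ref{thm:convex} follows from that inequality. The new point is that the shape of the configuration may change.

Several ingredients of the proof are borrowed. Borell \cite{borell} proved Ehrhard's inequality with the heat equation and a maximum principle. The maximum principle for quadratic forms is Hamilton's \cite{hamilton}, and we let the null vector vary in space as Andrews does \cite{andrews}. The weaker, logarithmic form of our differential inequality says that a Hessian is log-concave in the sense of Nakano, a property that survives Gaussian convolution by Raufi's theorem \cite{raufi,cordero}. The computation in Lemma~\ref{lem:initial} is modelled on the curvature of the Fubini--Study metric. Graph Laplacians of cell interfaces, and a Cauchy--Schwarz inequality for them, are central to the Gaussian multi-bubble theorem \cite{milmanneeman}; see also the stability of flat partitions in \cite{milmanxu}. For mutual information, related concavity properties of Gaussian channels appear in \cite{payaro}.

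\section{Network Architecture and Problem Formulation}\label{sec:model}

\subsection{Bayesian Network Structure}

Fix $m\ge2$. A \emph{network} has three parts:
\begin{itemize}
\item A source $\bS$, each value $\bt$ of which has a label $\ell(\bt)\in\{1,\dots,m\}$. The labels are equally likely, except in Section~\ref{sec:unequal}.
\item Any finite number $N$ of intermediate nodes $X_j=f_j(\bS)+\epsilon_j$. The map $f=(f_1,\dots,f_N)$ is measurable, and the $\epsilon_j$ are standard normal, independent of each other and of $\bS$. A vector-valued node counts as several nodes.
\item A destination with a measurable rule $g_l(x)=P(D_l=1\mid\mathbf X=x)$, where $g_l\ge0$ and $\sum_lg_l=1$.
\end{itemize}
We assume that the network outputs every label with positive probability. Then
\[
p(\bt)=P(D_{\ell(\bt)}=1\mid\bS=\bt)=\int g_{\ell(\bt)}(x)\prod_{j=1}^N\varphi\big(x_j-f_j(\bt)\big)\,dx
\]
lies in $(0,1)$. We call $Y(\bt)=\Phi^{-1}(p(\bt))$ the \emph{margin} of $\bt$.

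\subsection{Problem Formulation}

\begin{definition}[Separation and Energy]
Let $\bS,\bS'$ be independent copies of the source, conditioned to have different labels, and put $R=|f(\bS)-f(\bS')|$. The \emph{separation} of the network is $\E R$. Its \emph{energy} is $\E|f(\bS)|^2$.
\end{definition}

\begin{definition}[Deconfounder Network]
For $\Delta>0$, the \emph{deconfounder network} has $N=m$ nodes with
\[
f_l(\bt)=\frac{\Delta}{\sqrt2}\Big(1_{\{\ell(\bt)=l\}}-\frac1m\Big),
\]
and it outputs the index of the largest node.
\end{definition}

In this network node $l$ responds only to whether the input has label $l$. The separation is $\Delta$, the energy is $\frac{m-1}{2m}\Delta^2$, and every input has margin
\[
z(\Delta)=\Phi^{-1}\big(P_m(\Delta)\big).
\]

Throughout, $\bT_1,\dots,\bT_m$ are independent, and $\bT_l$ has the law of $\bS$ given $\ell(\bS)=l$. The identity $\sum_{i<j}|\mu_i-\mu_j|^2=m\sum_l|\mu_l|^2-|\sum_l\mu_l|^2$ gives, for any network of finite energy,
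\begin{equation}\label{eq:energy}
\E R^2=\frac{2m}{m-1}\,\E|f(\bS)|^2-\frac{2}{m(m-1)}\,\E\Big|\sum_lf(\bT_l)\Big|^2 .
\end{equation}
Hence energy at most $\frac{m-1}{2m}\Delta^2$ implies separation at most $\Delta$.

\subsection{Mathematical Representation}\label{sec:rep}

Call $d=(d_{ij})_{i<j}$ \emph{Euclidean} if $d_{ij}=|\mu_i-\mu_j|$ for some points $\mu_1,\dots,\mu_m$, and \emph{nondegenerate} if these points are affinely independent. Arrays indexed by pairs are extended to symmetric matrices with zero diagonal. We use two classical facts \cite{schoenberg}:
\begin{itemize}
\item An array $d\ge0$ is Euclidean exactly when $(d_{ij}^2)$ is negative semidefinite on $\one^\perp$. It is nondegenerate exactly when this matrix is negative definite there.
\item If $d$ is Euclidean, then $(d_{ij})$ is also negative semidefinite on $\one^\perp$.
\end{itemize}
Consequently, adding one positive constant to all the distances of a Euclidean $d$, or to all their squares, gives a nondegenerate array.

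For means $\mu_l\in\R^N$ and any rule $g$, let $p_l(g)=\E g_l(\mu_l+\epsilon)$, and set
\[
\cR(d)=\{p\in[0,1]^m:\ p\le p(g)\text{ for some rule }g\}.
\]
This set is convex, and it is compact by weak-$*$ compactness of the set of rules. It depends only on $d$, because noise orthogonal to the affine span of the means can be averaged out of $g$. It is continuous in $d$ for the Hausdorff distance. Indeed, the means can be chosen continuously in $d$, and moving a mean changes $p_l(g)$ by at most a total variation distance.

\begin{definition}[Feasible Pair]
A pair $(d,y)$, with $d$ Euclidean and $y\in\R^m$, is \emph{feasible} if $(\Phi(y_l))_l\in\cR(d)$.
\end{definition}

By continuity of $\cR$, the feasible pairs form a closed set. Moreover, if $(d,y)$ is feasible and Euclidean arrays $d^n$ tend to $d$, then $(d^n,y^n)$ is feasible for some $y^n\to y$.

Now let $d$ be nondegenerate. Realize it by linearly independent $\mu_l\in\R^m$, with Gram matrix $G\succ0$. For $\theta\in\R^m$ put $w_l=e^{\theta_l}$ and
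\begin{equation}\label{eq:V}
V(\theta,d)=\max_{p\in\cR(d)}\sum_lw_lp_l=\E\max_le^{\theta_l+Z_l},
\qquad Z_l=\langle\mu_l,\epsilon\rangle-\tfrac12|\mu_l|^2 .
\end{equation}
The maximizer $p(\theta,d)\in(0,1)^m$ is unique. It comes from the rule that selects the largest weighted likelihood. Write $\partial_l=\partial/\partial\theta_l$ and
\begin{equation}\label{eq:rhoL}
\rho_l=\partial_lV=w_lp_l,\qquad L_{ij}=-\partial_i\partial_jV\quad(i\ne j),\qquad
\bL=\nabla^2V-\operatorname{diag}(\rho).
\end{equation}
Since $V(\theta+r\one,d)=e^rV(\theta,d)$, we have $\sum_l\partial_lV=V$. So $\bL$ is the graph Laplacian with weights $L_{ij}$:
\[
c^\top\bL c=\sum_{i<j}L_{ij}(c_i-c_j)^2 .
\]
Each $L_{ij}$ is positive, because $p_i$ is a nondegenerate Gaussian distribution function of $(\theta_i-\theta_j)_{j\ne i}$.

Put $s_{ij}=d_{ij}^2$. A small change in $s_{ij}$ is realized by changing $G_{ij}=G_{ji}$ by $-\frac12$ times as much. The heat equation for Gaussian densities then shows that $V$ is smooth in $(\theta,s)$, and that its derivative in the direction $\dot s=\beta$ is $\cD V$, where
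\[
\cD=-\frac12\sum_{i<j}\beta_{ij}\partial_i\partial_j .
\]
Hence the derivative of $p_l$ in the direction $(\dot s,\dot\theta)=(\beta,c)$ is
\begin{equation}\label{eq:u}
u_l=\frac{(\cD+c\cdot\partial-c_l)\rho_l}{w_l}=\frac{\partial_l\cD V+(\bL c)_l}{w_l}.
\end{equation}

\section{Optimality of the Deconfounder Network}\label{sec:main}

\subsection{Separation and Attainable Margins}

Define
\[
\chi(p)=-\frac{\Phi^{-1}(p)}{\varphi(\Phi^{-1}(p))},\qquad 0<p<1 .
\]
The following inequality is the analytic core of the paper. Its proof is in Appendix~A.

\begin{proposition}[Curvature Inequality]\label{prop:curv}
For every nondegenerate $d$ and all $\theta,\beta,c$,
\[
\cD^2V-c^\top\bL c-\sum_lw_l\chi(p_l)u_l^2\ \le\ -\sum_{i<j}\frac{L_{ij}\beta_{ij}^2}{4d_{ij}^2}.
\]
\end{proposition}

To integrate it, we describe the boundary of the feasible set.

\begin{lemma}[Boundary Parametrization]\label{lem:h}
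For nondegenerate $d$ and $y\in\R^m$, let $h(d,y)$ be the largest $r$ such that $(d,y+r\one)$ is feasible. Then $h$ is finite and smooth, and locally there is a smooth $\theta(d,y)$ with $p_l(\theta,d)=\Phi(y_l+h)$ for all $l$.
\end{lemma}

\begin{proof}
The compact set $\cR(d)$ contains $\one/m$ and does not contain $\one$, so $h$ is finite. The point $p=(\Phi(y_l+h))_l\in(0,1)^m$ lies on the boundary of $\cR(d)$. It therefore maximizes $w\cdot p$ for some $w\ne0$, and $w\ge0$ because coordinates of $p$ can be lowered within $\cR(d)$. If $w_l=0$, every maximizing rule has $g_l=0$ almost everywhere, contradicting $p_l>0$. Thus $p=p(\theta,d)$ for some $\theta\in\one^\perp$.

Conversely, any solution $(\theta,r)$ of the system $\Phi^{-1}(p_l(\theta,d))-r=y_l$ has $r=h$, since $p(\theta,d)$ maximizes a linear form with positive coefficients. Put $v_l=w_l\varphi(\Phi^{-1}(p_l))>0$. A vector $(c,\dot r)\in\one^\perp\times\R$ in the kernel of the linearized system satisfies $\bL c=\dot r\,v$. Summing coordinates gives $\dot r=0$, and then $c=0$. The implicit function theorem finishes the proof.
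\end{proof}

\begin{theorem}[Margin Convexity]\label{thm:convex}
Let $(d^0,y^0)$ and $(d^1,y^1)$ be feasible, and put $y^\tau=(1-\tau)y^0+\tau y^1$. Then $(d^\tau,y^\tau)$ is feasible for all $\tau\in[0,1]$ in each of the following cases:
\begin{enumerate}
\item[(a)] $d^\tau_{ij}=\big((1-\tau)(d^0_{ij})^2+\tau(d^1_{ij})^2\big)^{1/2}$;
\item[(b)] $d^\tau=(1-\tau)d^0+\tau d^1$, provided that this is Euclidean for all $\tau\in[0,1]$.
\end{enumerate}
\end{theorem}

\begin{proof}
By the continuity properties in Section~\ref{sec:rep}, we may add a small constant to the squared distances in (a), or to the distances in (b). So assume that every $d^\tau$ is nondegenerate. Put $h(\tau)=h(d^\tau,y^\tau)$. Since $h(0),h(1)\ge0$, it suffices to show $\ddot h\le0$.

Take $\theta(\tau)$ from Lemma~\ref{lem:h}, and put $\beta=\dot s$ and $c=\dot\theta$. If $s$ and $\theta$ moved linearly, \eqref{eq:u} would give
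\[
\sum_lw_l\ddot p_l=\sum_l(\cD+c\cdot\partial-c_l)^2\rho_l
=\cD^2V-(c\cdot\partial)^2V+\sum_lc_l^2\rho_l=\cD^2V-c^\top\bL c .
\]
By \eqref{eq:u} and $\one^\top\bL=0$, the accelerations $\ddot s,\ddot\theta$ add $\frac12\sum_{i<j}L_{ij}\ddot s_{ij}$. On the other hand, $p_l=\Phi(y_l^\tau+h)$ gives $\ddot p_l=\varphi(y_l^\tau+h)\ddot h+\chi(p_l)u_l^2$. Therefore
\[
\ddot h\sum_lw_l\varphi(y_l^\tau+h)
=\cD^2V-c^\top\bL c-\sum_lw_l\chi(p_l)u_l^2+\frac12\sum_{i<j}L_{ij}\ddot s_{ij}.
\]
In case (a), $\ddot s=0$. In case (b), $\ddot s_{ij}=\beta_{ij}^2/(2d_{ij}^2)$. In both cases the right side is nonpositive by Proposition~\ref{prop:curv}.
\end{proof}

Part (a) has a direct reading. Place two sets of nodes side by side and scale their means by $\sqrt{1-\tau}$ and $\sqrt\tau$. A single destination rule then gives every label at least the corresponding average of its two margins. For $m=2$ the feasible set is $y_1+y_2\le d_{12}$, so (b) is tight along its whole boundary.

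\subsection{Deconfounder Analysis}

\begin{theorem}[Sharp Deconfounder Optimality]\label{thm:main}
Let $\Delta>0$. Every network with separation $\E R\le\Delta$ satisfies
\[
\E\,\Phi^{-1}\big(P(D_{\ell(\bS)}=1\mid\bS)\big)\ \le\ z(\Delta)-\tfrac12(\Delta-\E R).
\]
In particular \eqref{eq:intro} holds, and the deconfounder network attains it.
\end{theorem}

\begin{proof}
Let $(d,y)$ be feasible. Write $\bar y$ for the mean of the $y_l$, and $\bar d$ for the mean of the $d_{ij}$ over $i<j$. We first show
\begin{equation}\label{eq:tangent}
\bar y\le z(\Delta)+z'(\Delta)(\bar d-\Delta).
\end{equation}
Let $d^0_{ij}=\Delta$ and $y^0_l=z(\Delta)$, and take $(d^1,y^1)=(d,y)$. The arrays $\tau d_{ij}+(1-\tau)\Delta$ are Euclidean, so Theorem~\ref{thm:convex}(b) applies.

Suppose that all distances equal $\Delta'>0$ and all $y_l$ equal $r$. The choice $\theta=0$ then shows $h=z(\Delta')-r$. Thus $h$ vanishes at $(d^0,y^0)$, and its derivative along the segment towards $(d,y)$ is nonnegative there. The function $h$ is invariant under permutations of the labels, so this derivative is unchanged when the direction is averaged over all permutations. It therefore equals $z'(\Delta)(\bar d-\Delta)-(\bar y-z(\Delta))$. This proves \eqref{eq:tangent}.

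The union bound $1-P_m(\Delta')\le(m-1)\Phi(-\Delta'/2)$ gives $\liminf_{\Delta'\to\infty}z(\Delta')/\Delta'\ge\frac12$. Applying \eqref{eq:tangent} to regular simplices of side $\Delta'\to\infty$ yields $z'(\Delta)\ge\frac12$.

Now take any network. The random pair
\[
d_{ij}=|f(\bT_i)-f(\bT_j)|,\qquad y_l=Y(\bT_l)
\]
is feasible, as witnessed by the network's own rule. The $y_l$ are independent and finite, and by \eqref{eq:tangent} their sum has an integrable upper bound. By Fubini's theorem each $y_l$ has an integrable positive part. Take expectations in \eqref{eq:tangent}, and use $\E\bar y=\E Y(\bS)$, $\E\bar d=\E R$ and $z'(\Delta)\ge\frac12$.
\end{proof}

Thus extra nodes, nonlinear feature maps, variation within a class and a biased destination cannot improve on one node per label, even in combination.

\subsection{Comparison with Alternative Architectures}

\begin{theorem}[Architectural Rigidity]\label{thm:arch}
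Every network with energy at most $\frac{m-1}{2m}\Delta^2$ satisfies
\[
\E Y(\bS)\le z(\Delta)-\frac{\E(R-\Delta)^2}{4\Delta}.
\]
If $\E Y(\bS)=z(\Delta)$, then almost surely $f(\bS)=\mu_{\ell(\bS)}$, where the $\mu_l$ form a centered regular simplex of side $\Delta$. The optimum is attainable with $N$ nodes exactly when $N\ge m-1$.
\end{theorem}

\begin{proof}
By \eqref{eq:energy}, $\E R^2\le\Delta^2$. Hence $\E(R-\Delta)^2\le2\Delta(\Delta-\E R)$, and Theorem~\ref{thm:main} gives the inequality.

If $\E Y(\bS)=z(\Delta)$, then $R=\Delta$ almost surely, and \eqref{eq:energy} forces $\sum_lf(\bT_l)=0$ almost surely. The summands are independent, so each has variance zero. Their values form a centered regular simplex, which spans $m-1$ dimensions. Conversely, the deconfounder network uses only the projection of $\mathbf X$ onto $\one^\perp$, which can be carried by $m-1$ nodes.
\end{proof}

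So the means of every optimal network are an isometric copy of those of the deconfounder network. In a nearly optimal network, nearly all distances between classes are close to $\Delta$.

\section{Extensions to Other Objectives}\label{sec:ext}

\subsection{Characterization of Admissible Scores}

A \emph{score} is a continuous nondecreasing function $U:(0,1)\to\R$. It assigns to a network the value $\E U(p(\bS))$.

\begin{theorem}[Score Characterization]\label{thm:scores}
For a score $U$, the following are equivalent:
\begin{enumerate}
\item[(i)] $U\circ\Phi$ is concave on $\R$.
\item[(ii)] For all $m$ and $\Delta$, the deconfounder network has the largest value among networks with at most its separation.
\item[(iii)] For all $m$ and $\Delta$, the deconfounder network has the largest value among networks with at most its energy.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $\psi=U\circ\Phi$. Under (i), $\psi$ lies below a line of nonnegative slope that touches it at $z(\Delta)$, so Theorem~\ref{thm:main} gives (ii). By \eqref{eq:energy}, (ii) implies (iii).

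Assume (iii), and fix $y\in\R$ and $r>0$. For large even $m$, put $A_l=\sqrt{2\log m}+y+r$ for half of the labels, and $A_l=\sqrt{2\log m}+y-r$ for the others. Use the nodes $f_l(\bt)=A_l1_{\{\ell(\bt)=l\}}$ and output the index of the largest. Inputs with label $l$ then have $p(\bt)=P_m(\sqrt2A_l)$. The maximum of $m-1$ independent standard normals, minus $\sqrt{2\log m}$, tends to zero in probability. So these probabilities tend to $\Phi(y\pm r)$.

This network has energy $(\sqrt{2\log m}+y)^2+r^2$. The deconfounder network of the same energy has $\Delta/\sqrt2=\sqrt{2\log m}+y+o(1)$, and hence $P_m(\Delta)\to\Phi(y)$. In the limit, (iii) gives $\psi(y+r)+\psi(y-r)\le2\psi(y)$. A continuous midpoint-concave function is concave.
\end{proof}

Since $\Phi$ is log-concave, the theorem covers the log-likelihood $U(p)=\log p$ and the scores $-p^{-\alpha}$ with $\alpha>0$. It excludes $p^\alpha$ for every $\alpha>0$, because a bounded concave function on $\R$ is constant.

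\subsection{Prediction Accuracy}

Plain accuracy is recovered when no input is sacrificed.

\begin{corollary}[Accuracy]\label{cor:acc}
A network with separation at most $\Delta$ has $\E p(\bS)\le P_m(\Delta)$ in each of these cases:
\begin{enumerate}
\item[(a)] $p(\bS)\ge\frac12$ almost surely;
\item[(b)] $f(\bt)$ depends only on $\ell(\bt)$, and $P_m(\Delta)\ge1-\frac1{2m}$.
\end{enumerate}
\end{corollary}

\begin{proof}
In (a), $Y\ge0$ and $\Phi$ is concave on $[0,\infty)$, so $\E\Phi(Y)\le\Phi(\E Y)\le P_m(\Delta)$. In (b), a counterexample would have $\sum_l(1-p_l)<\frac12$. It would then satisfy (a), a contradiction.
\end{proof}

\subsection{Unequal Label Frequencies}\label{sec:unequal}

By Theorem~\ref{thm:convex}(a), the set $\mathcal K=\{(s,y):((\sqrt{s_{ij}}),y)\text{ is feasible}\}$ is closed and convex.

\begin{corollary}[Convex Network Design]
Let the labels have probabilities $\nu_l>0$, and let $U$ be a nonconstant score with $\psi=U\circ\Phi$ concave. The supremum of $\E U(p(\bS))$ over networks of energy at most $E$ equals the value of the finite-dimensional convex program
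\[
\sup\Big\{\sum_l\nu_l\psi(y_l):\ (s,y)\in\mathcal K,\ \ \sum_{i<j}\nu_i\nu_js_{ij}\le E\Big\}.
\]
\end{corollary}

\begin{proof}
We use $\sum_{i<j}\nu_i\nu_j|\mu_i-\mu_j|^2=\sum_l\nu_l|\mu_l|^2-|\sum_l\nu_l\mu_l|^2$. A point of the program is matched by a network with $f(\bt)=\mu_{\ell(\bt)}$ and $\sum_l\nu_l\mu_l=0$.

Conversely, a network gives the random point $s_{ij}=|f(\bT_i)-f(\bT_j)|^2$, $y_l=Y(\bT_l)$ of $\mathcal K$. As before, \eqref{eq:tangent} shows that each $y_l$ has an integrable positive part. If some $\E y_l=-\infty$, the network has value $-\infty$. Otherwise the mean of the random point lies in $\mathcal K$ and obeys the constraint. By Jensen's inequality its objective is at least the value of the network.
\end{proof}

\section{Comparative Analysis with Existing Results}\label{sec:compare}

\subsection{Budgets and Criteria}

\begin{table}[h]
\centering
\small
\begin{tabular}{llll}
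\toprule
\textbf{Result} & \textbf{Budget} & \textbf{Criterion} & \textbf{One node per label}\\
\midrule
Amin \cite{amin} & none & one input, one label & no comparison made\\
Steiner \cite{steiner} & average energy & accuracy & not always optimal\\
Mulgund \cite{mulgund} & energy of each signal & accuracy & optimal\\
Theorem~\ref{thm:main} & average distance & expected probit & optimal\\
Theorem~\ref{thm:scores} & average distance or energy & any score $U$ & always optimal iff $U\circ\Phi$ concave\\
\bottomrule
\end{tabular}
\caption{Optimality statements for the one-node-per-label design.}
\label{tab:compare}
\end{table}

Table~\ref{tab:compare} summarizes the comparison. The probit is convex on $[\frac12,1)$, so Jensen's inequality does not turn an accuracy bound into \eqref{eq:intro}, even for signals of equal energy. In the range of Corollary~\ref{cor:acc}, our bound implies that of \cite{mulgund} under a weaker budget. Outside that range we do not recover the accuracy theorem of \cite{mulgund}, whose average-energy version is false.

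\subsection{Limitations}

The node noise is independent and Gaussian, and the means are deterministic functions of the input. The deconfounder network requires mean functions rich enough to compute the label. For a restricted class, such as linear maps, the upper bounds still hold but need not be attained. Finally, the results concern prediction, and make no claim about identifying causal effects.

\section{Conclusion}\label{sec:conclusion}

For networks with Gaussian intermediate nodes, the one-node-per-label principle has an exact range of validity. We have shown that:
\begin{itemize}
\item squared distances and attainable margins form a convex set, and convexity persists for the distances themselves along Euclidean segments;
\item the deconfounder network maximizes the expected margin at given average separation, with rigidity and stability at given average energy;
\item this optimality holds for all sizes and budgets precisely for the scores that are concave on the probit scale.
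\end{itemize}
Two questions that our method leaves open are the optimal design with fewer than $m-1$ nodes, and the set of admissible scores for a fixed $m$.

\section{Appendix A: Proof of the Curvature Inequality}

We smooth the maximum in \eqref{eq:V}, verify an approximate inequality before any noise is added, and propagate it along the heat flow.

\subsection{A Truncated Probit}

With $y=\Phi^{-1}(p)$, we have $\chi=-y/\varphi(y)$, $\chi'=-(1+y^2)/\varphi(y)^2$ and $\chi''=-(4y+2y^3)/\varphi(y)^3$. Thus $\chi$ is strictly decreasing, $\chi(0+)=\infty$, $\chi(1-p)=-\chi(p)$, and
\begin{equation}\label{eq:ode}
\chi''+4\chi\chi'+2\chi^3=0 .
\end{equation}
Translates of $\chi$, and the function $1/p$, also solve \eqref{eq:ode}. For $p<\frac12$,
\[
p\chi(p)=\int_0^\infty e^{-r-r^2/(2y^2)}\,dr ,
\]
so on $(0,\frac12)$ the function $p\chi(p)$ is decreasing and less than $1$.

Fix $a\in(0,\frac12)$ and define
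\[
\chi_a(p)=\begin{cases}1/p,&0<p\le a,\\ \min\{1/p,\ \chi(p-a)\},&a<p\le1,\end{cases}
\qquad \Gamma(p)=1-p\chi_a(p).
\]
There is $a'>a$ such that the branch $\chi(p-a)$ attains the minimum only for $p\ge a'$. The function $\Gamma$ is continuous and nonnegative on $[0,1]$, and vanishes on $[0,a]$. On $(0,1)$ we have $\chi_a>\chi$, and $\chi_a\to\chi$ pointwise as $a\to0$.

\begin{lemma}\label{lem:gap}
There is $\lambda=\lambda(a,m)\in(0,1)$ such that, for every probability vector $\pi$ and every $n\in\R^m$ with $\sum_l\pi_ln_l=0$,
\[
\sum_l\Gamma(\pi_l)\pi_ln_l^2\le(1-\lambda)\sum_l\pi_ln_l^2 .
\]
\end{lemma}

\begin{proof}
By compactness, it suffices to show $\sum_l(1-\Gamma(\pi_l))\zeta_l^2>0$ for every probability vector $\pi$ and every unit vector $\zeta$ orthogonal to $(\sqrt{\pi_l})_l$. A coordinate with $\pi_l=0$ contributes $\zeta_l^2$, and one with $\pi_l=1$ has $\zeta_l=0$. So we may assume that all $\pi_l\in(0,1)$.

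Put $x_l=\sqrt{\pi_l}\,\zeta_l$, so that $\sum_lx_l=0$. As $\chi_a>\chi$, it is enough to show $\sum_l\chi(\pi_l)x_l^2\ge0$. This is clear if all $\pi_l\le\frac12$. If, say, $\pi_1>\frac12$, then monotonicity of $p\chi(p)$ and the Cauchy--Schwarz inequality give
\[
\sum_{l>1}\chi(\pi_l)x_l^2\ge(1-\pi_1)\chi(1-\pi_1)\sum_{l>1}\frac{x_l^2}{\pi_l}
\ge\chi(1-\pi_1)x_1^2=-\chi(\pi_1)x_1^2 .\qedhere
\]
\end{proof}

\subsection{The Regularized Flow}

Fix the means $\mu_l$ and the vector $Z$ of \eqref{eq:V}. For $q>1$ put
\[
F(\theta)=\Big(\sum_le^{q\theta_l}\Big)^{1/q},\qquad \pi_l=e^{q\theta_l}/F^q .
\]
For $t\in[0,1]$, the \emph{evolution} of a function $H(\theta)$ is $\E H(\theta+Z^t)$, where $Z^t\sim N(-\frac t2\operatorname{diag}G,\,tG)$. Let $\sigma_k=(\mu_{1k},\dots,\mu_{mk})$ and $\nabla_k=\sigma_k\cdot\partial$. Then $G=\sum_k\sigma_k\sigma_k^\top$ and $\sum_k(\sigma_{ki}-\sigma_{kj})^2=d_{ij}^2$. Evolutions, and their $\theta$-derivatives, are annihilated by
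\[
\cH=\partial_t-\frac12\sum_k\nabla_k^2+\frac12\sum_lG_{ll}\partial_l .
\]
So is each $w_l=e^{\theta_l}$.

Until Section~\ref{sec:limit}, $V$ denotes the evolution of $F$, and $\rho_l,p_l,L_{ij},\bL,u_l$ are defined from it by \eqref{eq:rhoL} and \eqref{eq:u}. At $t=0$,
\[
\rho_l=F\pi_l,\qquad p_l=\pi_l^{1-1/q},\qquad L_{ij}=(q-1)F\pi_i\pi_j .
\]
It follows that at all times $0<p_l<1$ and $\bL$ is a Laplacian with positive weights. Let $\widetilde L_{ij}$ be the evolution of
\[
(q-1)F\pi_i\pi_j\cdot\frac{q\pi_i\pi_j}{1+q\pi_i\pi_j},
\qquad\text{and put}\qquad
\omega_{ij}=\frac{\widetilde L_{ij}}{4(td_{ij}^2+4/q)} .
\]
Since $0<\widetilde L_{ij}\le L_{ij}$,
\begin{equation}\label{eq:omega}
\cH\omega_{ij}=-\frac{4d_{ij}^2\omega_{ij}^2}{\widetilde L_{ij}}\le-\frac{4d_{ij}^2\omega_{ij}^2}{L_{ij}} .
\end{equation}
At each $(\theta,t)$, define a quadratic form in $\xi=(\beta,c)$, with $c$ taken modulo $\one$:
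\[
Q(\xi)=\cD^2V-c^\top\bL c-\sum_lw_l\chi_a(p_l)u_l^2+\sum_{i<j}\omega_{ij}\beta_{ij}^2 .
\]

\subsection{The Initial Inequality}

\begin{lemma}\label{lem:initial}
If $q$ is large enough in terms of $a$ and $m$, then $Q\le0$ at $t=0$ for all $\theta$.
\end{lemma}

\begin{proof}
By homogeneity assume $F=1$ at the point considered, and normalize $\sum_l\pi_lc_l=0$. Put
\[
\kappa=\frac{q-1}4,\quad \bar\beta=\pi^\top\beta\pi,\quad \gamma_l=(\beta\pi)_l-\bar\beta,\quad
\tilde\beta_{ij}=\beta_{ij}-\gamma_i-\gamma_j-\bar\beta,\quad W=\sum_{i,j}\pi_i\pi_j\tilde\beta_{ij}^2 .
\]
The last sum includes $i=j$. We have $\sum_l\pi_l\gamma_l=0$ and $\tilde\beta\pi=0$. From $\partial_j\pi_i=q\pi_i(\delta_{ij}-\pi_j)$ we get $\partial_j\bar\beta=2q\pi_j\gamma_j$ and $\partial_j\gamma_i=q\pi_j(\tilde\beta_{ij}-\gamma_j)$. Since $\cD F=\kappa F\bar\beta$, it follows that
\begin{align*}
\partial_i\cD F&=\kappa F\pi_i(\bar\beta+2q\gamma_i),\\
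\partial_j\partial_i\cD F&=\kappa F\pi_i\pi_j\big[2q^2\tilde\beta_{ij}-(q-1)(\bar\beta+2q\gamma_i+2q\gamma_j)\big]\qquad(i\ne j).
\end{align*}
Multiply the second line by $-\beta_{ij}/4$ and sum over ordered pairs. As $\beta_{ii}=0$, this gives
\[
\cD^2F=-\tfrac12\kappa q^2W+\kappa^2\bar\beta^2+4q\kappa^2\sum_l\pi_l\gamma_l^2 .
\]
Set $\alpha_l=\kappa(\bar\beta+2\gamma_l)=-\kappa\tilde\beta_{ll}$ and $n_l=(q-1)(c_l+2\kappa\gamma_l)$. Then
\[
\sum_l\pi_ln_l=0,\qquad w_lu_l=\pi_l(\alpha_l+n_l),\qquad c^\top\bL c=(q-1)\sum_l\pi_lc_l^2 .
\]
Substituting $c_l=n_l/(q-1)-2\kappa\gamma_l$ and using $\pi_l=w_lp_l$, we obtain
\begin{equation}\label{eq:init}
Q(\xi)-\sum_{i<j}\omega_{ij}\beta_{ij}^2
=-\tfrac12\kappa q^2W-\frac q{q-1}\sum_l\pi_ln_l^2+\sum_l\Gamma(p_l)\pi_l(\alpha_l+n_l)^2 .
\end{equation}

As $q\to\infty$, $p_l-\pi_l\to0$ uniformly. For large $q$, Lemma~\ref{lem:gap} therefore gives
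\[
\sum_l\Gamma(p_l)\pi_ln_l^2\le(1-\lambda/2)\sum_l\pi_ln_l^2,
\]
and $\Gamma(p_l)=0$ unless $\pi_l\ge a/2$. Use $(\alpha+n)^2\le(1+\lambda/2)n^2+(1+2/\lambda)\alpha^2$ and $\sum_l\pi_l^2\alpha_l^2\le\kappa^2W$. Then \eqref{eq:init} is at most $-\frac12\kappa q^2W+C(a,m)\kappa^2W$, which is at most $-\frac14\kappa q^2W$ for large $q$.

Finally, $2\beta_{ij}=2\tilde\beta_{ij}-\tilde\beta_{ii}-\tilde\beta_{jj}$ gives $\beta_{ij}^2\le2\tilde\beta_{ij}^2+\tilde\beta_{ii}^2+\tilde\beta_{jj}^2$. Hence $\sum_{i<j}\pi_i^2\pi_j^2\beta_{ij}^2\le W$. At $t=0$ we have $\omega_{ij}\le\frac14\kappa q^2\pi_i^2\pi_j^2$, so $\sum_{i<j}\omega_{ij}\beta_{ij}^2\le\frac14\kappa q^2W$.
\end{proof}

\subsection{The Maximum Principle}

\begin{lemma}\label{lem:max}
For $q$ as in Lemma~\ref{lem:initial}, $Q\le0$ for all $\theta$ and all $t\in[0,1]$.
\end{lemma}

\begin{proof}
Constants $C$, and those implied by $O(\cdot)$, depend only on $a,q,m$ and the means.

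\medskip\noindent\emph{Step 1: uniform bounds.}
The functions $\log F$ and $\log\pi_l$ have bounded derivatives of every positive order. So at $t=0$ each $\theta$-derivative of $\rho_l$ of order at most four is $O(\rho_l)$, and each such derivative of $L_{ij}$ is $O(L_{ij})$. Averaging preserves these bounds for all $t$.

A derivative of $V$ that can be read in two ways obeys both bounds, and hence their geometric mean. Thus $L_{lj}=O(\rho_l)$. Also $\partial_lL_{ij}=-\partial_i\partial_j\rho_l$ and its gradient are $O(\sqrt{\rho_lL_{ij}})$, and $\partial_k\partial_lL_{ij}=O(\sqrt{L_{kl}L_{ij}})$ for $k\neq l$. Define the positive definite form
\[
\cN(\xi)=\sum_{i<j}L_{ij}\beta_{ij}^2+c^\top\bL c .
\]
By \eqref{eq:u} and the bounds above,
\begin{equation}\label{eq:bound}
|w_lu_l|+|\nabla(w_lu_l)|\le C\sqrt{\rho_l\,\cN(\xi)} .
\end{equation}
Since $\omega_{ij}=O(L_{ij})$ and $\chi_a(p)=O(1/p)$, it follows that $|Q|\le C\cN$.

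\medskip\noindent\emph{Step 2: a first touching point.}
Let $b=\varepsilon e^{Kt}\sqrt{1+|\theta|^2}$ and $M=Q-b\cN$. We show that for a suitable $K$, independent of $\varepsilon>0$, the form $M$ is everywhere negative definite. Letting $\varepsilon\to0$ then proves the lemma.

The form $M$ is negative definite at $t=0$, and for large $|\theta|$. If the claim fails, there are therefore a first time $t>0$, a point $\theta$ and a vector $\xi$ such that $\cN(\xi)=1$ and $M(\xi)=0$ at $(\theta,t)$, while $M\le0$ everywhere up to time $t$. At this point $b=Q(\xi)\le C$.

For each $l$, replace $\chi_a$ in the $l$th term of $Q$ by a branch $\chi_l$ that attains the minimum at $p_l(\theta,t)$. This leaves $M$ unchanged at the point and can only lower it nearby. So we may assume that $M$ is smooth near the point, and that each $\chi_l$ solves \eqref{eq:ode}, with $\chi_l=O(1/p_l)$ and $\chi_l'=O(1/p_l^2)$.

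Keep $\xi$ fixed, and define the functions $\eta_l=\chi_l(p_l)u_l$. Writing $\eta_l=p_l\chi_l(p_l)\cdot w_lu_l/\rho_l$ and using \eqref{eq:bound}, we have at the touching point
\begin{equation}\label{eq:eta}
|\eta_l|+|\nabla\eta_l|\le C\rho_l^{-1/2},\qquad |\beta_{ij}|\le L_{ij}^{-1/2}.
\end{equation}

\medskip\noindent\emph{Step 3: the null vector equations.}
The bilinear form associated with $M$, evaluated on $\xi$ and $\xi'=(\beta',c')$, is
\begin{equation}\label{eq:polar}
M(\xi,\xi')=-c'^\top\bL\big((1+b)c+\eta\big)
+\sum_{i<j}\beta'_{ij}\Big[\tfrac12(\cD-\eta\cdot\partial)L_{ij}+(\omega_{ij}-bL_{ij})\beta_{ij}\Big].
\end{equation}
At the touching point this vanishes for all $\xi'$, because $M$ is semidefinite there. After adding a multiple of $\one$ to $c$, we obtain at that point
\begin{equation}\label{eq:null}
(1+b)c+\eta=0,\qquad(\cD-\eta\cdot\partial)L_{ij}=-2(\omega_{ij}-bL_{ij})\beta_{ij}.
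\end{equation}
In particular $c_l=O(\rho_l^{-1/2})$.

Define the matrix $\bB$ by $\bB_{lj}=w_l(\partial_ju_l-\eta_l\partial_jp_l)$. Its rows sum to zero, since $u_l$ and $p_l$ are invariant under $\theta\mapsto\theta+r\one$. For $j\ne l$, equations \eqref{eq:u} and \eqref{eq:null} give
\begin{align*}
\bB_{lj}&=-(\cD+c\cdot\partial-c_l-\eta_l)L_{lj}\\
&=2\omega_{lj}\beta_{lj}+b\,(c\cdot\partial-c_l-2\beta_{lj})L_{lj}
=2\omega_{lj}\beta_{lj}+O\big(b\sqrt{L_{lj}}\big).
\end{align*}
Let $\bJ$ be the Laplacian with the signed weights $2\omega_{ij}\beta_{ij}$. Then, for all $l,j$,
\begin{equation}\label{eq:BJ}
\bB_{lj}=-\bJ_{lj}+O(b\sqrt{\rho_l}),\qquad \bJ_{lj}=O(\sqrt{\rho_l}).
\end{equation}

\medskip\noindent\emph{Step 4: the evolution of $M$.}
The operator $\cH$ annihilates $\cD^2V$, $c^\top\bL c$, $\cN(\xi)$, $w_l$, $w_lp_l$ and $w_lu_l$. By the chain rule,
\[
\cH\big[-w_l\chi_l(p_l)u_l^2\big]
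=w_l\sum_k\Big[\tfrac12\chi_l''u_l^2(\nabla_kp_l)^2+2\chi_l'u_l\nabla_kp_l\nabla_ku_l+\chi_l(\nabla_ku_l)^2\Big].
\]
Put $e_{lk}=(\bB\sigma_k)_l/w_l$. Then
\[
\nabla_ku_l=e_{lk}+\chi_lu_l\nabla_kp_l,\qquad
\nabla_k\eta_l=\chi_le_{lk}+(\chi_l'+\chi_l^2)u_l\nabla_kp_l .
\]
After this substitution, the coefficient of $u_l^2(\nabla_kp_l)^2$ in the bracket vanishes by \eqref{eq:ode}. What remains is $2e_{lk}\nabla_k\eta_l-\chi_le_{lk}^2$. Define
\[
\Theta_k(x)=2\,x\cdot\nabla_k\eta-\sum_l\frac{\chi_l}{w_l}x_l^2,\qquad x\in\R^m .
\]
We have shown that $\cH Q(\xi)=\sum_k\Theta_k(\bB\sigma_k)+\sum_{i<j}\beta_{ij}^2\cH\omega_{ij}$.

By \eqref{eq:eta}, \eqref{eq:BJ} and $b\le C$, we have $\Theta_k(\bB\sigma_k)=\Theta_k(-\bJ\sigma_k)+O(b)$. The first two $\theta$-derivatives of $b$ are $O(b)$, so $\cH(b\cN(\xi))\ge(K-C)b$. With \eqref{eq:omega}, this yields
\begin{equation}\label{eq:HM}
\cH M(\xi)\le\sum_k\Theta_k(-\bJ\sigma_k)-\Lambda-(K-C)b,
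\qquad \Lambda=\sum_{i<j}\frac{4d_{ij}^2\omega_{ij}^2\beta_{ij}^2}{L_{ij}}\le C .
\end{equation}

\medskip\noindent\emph{Step 5: moving the null vector.}
Since $\bJ\sigma_k\in\one^\perp$, there is $c^k$ with $\bL c^k=\bJ\sigma_k$ at the touching point. Then
\[
(c^k)^\top\bL c^k=\sum_{i<j}2\omega_{ij}\beta_{ij}(c_i^k-c_j^k)(\sigma_{ki}-\sigma_{kj}).
\]
The Cauchy--Schwarz inequality gives $(c^k)^\top\bL c^k\le\sum_{i<j}4\omega_{ij}^2\beta_{ij}^2(\sigma_{ki}-\sigma_{kj})^2/L_{ij}$. Summing over $k$,
\begin{equation}\label{eq:CS}
\sum_k(c^k)^\top\bL c^k\le\Lambda .
\end{equation}

Put $\xi^k=(0,c^k)$. As a function of $r$, the value of $M(\xi+r\xi^k)$ at $(\theta+r\sigma_k,t)$ has a local maximum at $r=0$. Hence
\[
\tfrac12\nabla_k^2M(\xi)+2\nabla_kM(\xi,\xi^k)+M(\xi^k)\le0 .
\]
By \eqref{eq:polar} and the first equation of \eqref{eq:null},
\[
\nabla_kM(\xi,\xi^k)=-(\bJ\sigma_k)\cdot(\nabla_k\eta+c\,\nabla_kb)=-(\bJ\sigma_k)\cdot\nabla_k\eta+O(b).
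\]
By the definition of $M$,
\[
M(\xi^k)=-(1+b)(c^k)^\top\bL c^k-\sum_l\frac{\chi_l}{w_l}(\bJ\sigma_k)_l^2 .
\]
Summing over $k$ and using \eqref{eq:CS}, we get
\begin{equation}\label{eq:lap}
\tfrac12\sum_k\nabla_k^2M(\xi)\le-\sum_k\Theta_k(-\bJ\sigma_k)+\Lambda+Cb .
\end{equation}

The $\theta$-gradient of $M(\xi)$ vanishes at the touching point. Adding \eqref{eq:HM} and \eqref{eq:lap} therefore gives $\partial_tM(\xi)\le(C-K)b$, with $C$ independent of $K$ and $\varepsilon$. For $K>C$ this is negative. But $\partial_tM(\xi)\ge0$ at a first touching time, a contradiction.
\end{proof}

\subsection{Removing the Regularization}\label{sec:limit}

\begin{proof}[Proof of Proposition~\ref{prop:curv}]
Fix $a,\theta,\beta,c$, take $t=1$, and let $q\to\infty$. The function $F$ tends to $\max_le^{\theta_l}$ and is bounded by $\sum_le^{\theta_l}$. Since $G\succ0$, derivatives can be placed on the Gaussian density. So the evolution of $F$ converges to the function \eqref{eq:V}, together with all its $\theta$-derivatives.

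The difference $L_{ij}-\widetilde L_{ij}$ is the evolution of $(q-1)F\pi_i\pi_j/(1+q\pi_i\pi_j)$. This function is at most $F$. It tends to zero wherever the largest coordinate of its argument is unique, because $\pi_i\pi_j$ then decays exponentially in $q$. By dominated convergence, $\omega_{ij}$ tends to $L_{ij}/(4d_{ij}^2)$, with $L_{ij}$ now computed from \eqref{eq:V}.

Lemma~\ref{lem:max} thus gives the proposition with $\chi_a$ in place of $\chi$. Every $p_l$ lies in $(0,1)$, so we may let $a\to0$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{amin} M.~R. Amin. Attribution Projection Calculus: A novel framework for causal inference in Bayesian networks. arXiv:2505.12094, 2025.

\bibitem{andrews} B.~Andrews. Pinching estimates and motion of hypersurfaces by curvature functions. \emph{J. Reine Angew. Math.} 608 (2007), 17--33.

\bibitem{borell} C.~Borell. The Ehrhard inequality. \emph{C. R. Math. Acad. Sci. Paris} 337 (2003), 663--666.

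\bibitem{cordero} D.~Cordero-Erausquin. On matrix-valued log-concavity and related Pr\'ekopa and Brascamp--Lieb inequalities. arXiv:1801.04862, 2018.

\bibitem{ehrhard} A.~Ehrhard. Sym\'etrisation dans l'espace de Gauss. \emph{Math. Scand.} 53 (1983), 281--301.

\bibitem{hamilton} R.~S. Hamilton. Three-manifolds with positive Ricci curvature. \emph{J. Differential Geom.} 17 (1982), 255--306.

\bibitem{milmanneeman} E.~Milman and J.~Neeman. The Gaussian double-bubble and multi-bubble conjectures. \emph{Ann. of Math.} 195 (2022), 89--206.

\bibitem{milmanxu} E.~Milman and B.~Xu. Standard bubbles (and other M\"obius-flat partitions) on model spaces are stable. arXiv:2504.11185, 2025.

\bibitem{mulgund} A.~Mulgund. Stochastic domination of Gaussian maxima: A resolution of the weak simplex conjecture. arXiv:2607.14087, 2026.

\bibitem{mulgund2} A.~Mulgund. Stochastic domination of Gaussian maxima by the regular simplex. arXiv:2609.28452, 2026.

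\bibitem{papyan} V.~Papyan, X.~Y. Han and D.~L. Donoho. Prevalence of neural collapse during the terminal phase of deep learning training. \emph{Proc. Natl. Acad. Sci. USA} 117 (2020), 24652--24663.

\bibitem{payaro} M.~Payar\'o and D.~P. Palomar. Hessian and concavity of mutual information, differential entropy, and entropy power in linear vector Gaussian channels. \emph{IEEE Trans. Inform. Theory} 55 (2009), 3613--3628.

\bibitem{raufi} H.~Raufi. Log concavity for matrix-valued functions and a matrix-valued Pr\'ekopa theorem. arXiv:1311.7343, 2013.

\bibitem{schoenberg} I.~J. Schoenberg. Metric spaces and positive definite functions. \emph{Trans. Amer. Math. Soc.} 44 (1938), 522--536.

\bibitem{steiner} M.~Steiner. The strong simplex conjecture is false. \emph{IEEE Trans. Inform. Theory} 40 (1994), 721--731.

\bibitem{su} M.~Su, K.~Yang, H.~Xu and C.-L. I. The equality cases of the weak simplex conjecture. arXiv:2608.19093, 2026.

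\bibitem{caps} \emph{A proof and some consequences of the spherical cap conjecture.} arXiv:2612.06442, 2026.

\end{thebibliography}

\end{document}
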